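# Class-Conditional Queries Improve Search for Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beygelzimer, Hsu, Langford and Zhang asked whether class-conditional queries (CCQ) can be substantially more powerful than their SEARCH oracle. We show that they can, and determine by how much. Every finite class has an extension, with VC dimension larger by at most one, on which a SEARCH query is worth one bit. Hence a class of VC dimension $d+1$ can be learnable with $d$ CCQs and no labels, yet need $\Omega((d/\epsilon)2^{-s/d})-d$ labels when $s$ SEARCH queries are allowed. On a domain of $n$ points, replacing one CCQ takes $\Theta(\log\log n)$ SEARCH queries in the worst case. The lower bound holds at VC dimension two, and the upper bound holds for every class.

## 1 Introduction

When positive examples are rare, an active learner can spend its whole LABEL budget looking for one. Two oracles hand this job to the annotator. With CCQ (Balcan and Hanneke, 2012), the learner names a set of points and a label, and receives a point of the set with that label. With SEARCH (Beygelzimer et al., 2016), the learner names a set of hypotheses, and receives an example that all of them misclassify.

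SEARCH is attractive because the learner need not list the points to be examined. Does this convenience have a price? Beygelzimer et al. close their paper by asking whether CCQ is ever substantially more powerful.

Consider singletons on $q$ points. One CCQ finds the positive point. Two SEARCH queries do so as well, since a counterexample to either half of the class must be the positive point. But suppose the domain has further points, which matter little for prediction. SEARCH is free to return these, and the learner cannot rule them out. If we add one point for every subset of the hypotheses, a counterexample need reveal nothing beyond its own existence.

This example is unsatisfying, because its VC dimension is $\lfloor\log q\rfloor$. When the VC dimension is small, a small random set of hypotheses disagrees on every point that splits the class evenly. Any counterexample to such a set says a great deal about the target. Can a counterexample say a great deal about the target and almost nothing about its predictions?

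It can. We extend any finite class, raising its VC dimension by at most one, so that $s$ SEARCH queries can be replaced by $s$ guessed bits. The result covers randomized learners that know the distribution, request labels anywhere, and submit arbitrary sets of hypotheses. It has two consequences.

- There is a class of VC dimension at most two on $n$ points that is learned by one CCQ but needs $\Omega(\log\log n)$ SEARCH queries, even with $(\log n)^{\Omega(1)}$ labels.
- In the worst case, it takes about $d$ SEARCH queries to halve the label complexity of a class of VC dimension $d$. In particular, the disagreement coefficient cannot be removed from the bounds of Beygelzimer et al. at their SEARCH budget.

We also prove upper bounds for both. For the first, we simulate any CCQ with $O(\log\log n)$ SEARCH queries, which is exponentially fewer than bisection uses. So the doubly exponential size of our example is necessary.

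**Related work.** Beygelzimer et al. (2016) compare SEARCH with LABEL and give upper bounds for the two together. We know of no earlier separation of CCQ from SEARCH, and no earlier general simulation better than bisection.

Without noise, CCQ is essentially the partial equivalence query of Maass and Turán (1992), or the subset and superset queries of Angluin (1988). Bressan et al. (2022) call it a seed query and combine it with labels under margin assumptions. Bshouty et al. (1996) trade equivalence queries against membership queries.

Kulkarni et al. (1993) study learning from arbitrary yes/no questions. Kontonis et al. (2024) label any $n$ points with $O(d\log n)$ yes/no region queries. Their lower bound allows counterexamples, but requires the query family to have small VC dimension. Ours places no restriction on the sets given to SEARCH. Braverman et al. (2026) show that restricting how counterexamples are chosen can greatly help proper equivalence queries. We keep the original definition of SEARCH, under which any valid counterexample may be returned.

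**Organization.** Section 2 fixes the model. Section 3 states the separation and proves the matching simulation. Section 4 gives the construction behind our lower bounds. Section 5 applies it to label complexity.

## 2 Definitions and Setting

We work in the realizable case. There is a class $H\subseteq\{-1,+1\}^{\mathcal X}$, a target $h^*\in H$, and a distribution $D$ on $\mathcal X$. The error of a classifier $h$ is $\Pr_{x\sim D}[h(x)\ne h^*(x)]$. This is the setting of Beygelzimer et al. with every class of their nested sequence equal to $H$, so that their index $k^*$ is $0$. Logarithms are base two.

> **Oracle** LABEL$(x)$, for $x\in\mathcal X$: returns $h^*(x)$.
>
> **Oracle** SEARCH$(V)$, for $V\subseteq H$: returns some $(x,h^*(x))$ with $h(x)\ne h^*(x)$ for all $h\in V$, or $\bot$ if there is none. If $V=\emptyset$, every $x$ qualifies.
>
> **Oracle** CCQ$(U,y)$, for finite $U\subseteq\mathcal X$ and a label $y$: returns some $x\in U$ with $h^*(x)=y$, or $\bot$ if there is none.

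An oracle may choose among valid replies using the target, the past interaction and its own coins. The target is fixed in advance, and the oracle does not see the learner's coins.

A learner has *budget* $(s,\ell)$ if it always halts after at most $s$ SEARCH queries and $\ell$ LABEL queries. By truncation, we may assume this holds even when the replies are invalid. It *learns to error* $\epsilon$ if, for every target and every oracle, it outputs a classifier of error at most $\epsilon$ with probability at least $1/2$. The output need not lie in $H$. In the lower bounds $D$ is known, so unlabeled samples count among the learner's coins.

We will use one immediate fact. If $V$ consists of all hypotheses consistent with a list of labeled points, then SEARCH$(V)=\bot$ exactly when $h^*$ is consistent with the list.

## 3 The Relative Power of SEARCH and CCQ

**Theorem 1.** *There is a constant $c_0>0$ such that for all large $n$ there are a class of VC dimension at most $2$ on $n$ points, a distribution, and an $\epsilon\ge1/\log n$ with the following properties.*

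1. *One CCQ suffices to output a classifier of error $0$.*
2. *No learner with at most $c_0\log\log n$ SEARCH queries and $(\log n)^{c_0}$ LABEL queries learns to error $\epsilon$.*

The proof is in Section 4.3. No larger gap is possible, whatever the VC dimension.

**Theorem 2.** *For every class on $n\ge4$ points, any CCQ can be answered by a deterministic procedure that makes at most $5\log\log n+O(1)$ SEARCH queries and no LABEL queries.*

### 3.1 Proof of Theorem 2

Fix the query $(U,y)$ and let $P:=\{x\in U:h^*(x)=y\}$. To *test* $C\subseteq U$, call SEARCH on $\{h\in H:h(x)\ne y\text{ for all }x\in C\}$. The reply is $\bot$ exactly when $C\cap P=\emptyset$.

A counterexample may lie outside $U$, but it still certifies something about $P$. For each of the $2n$ labeled examples $e$, define
$$\mathcal A_e:=\{A\subseteq U:\text{every }h\in H\text{ consistent with }e\text{ gives label }y\text{ to some point of }A\}.$$
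If the test of $C$ returns $e$, then $C\in\mathcal A_e$. Since $h^*$ is consistent with $e$, every member of $\mathcal A_e$ meets $P$. We look for a member that lies almost entirely within a set known to miss $P$.

Let $\mu_\rho$ be the law of a random subset of $U$ that contains each point independently with probability $1-\exp(-\rho)$. Taking the union of independent sets adds their rates $\rho$. The next lemma is proved in Appendix A.

**Lemma 1.** *If $|A\setminus B|\ge r$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $\mu_\rho(\mathcal A)\,\mu_{2\rho}(\mathcal B)\le2^{-r}$.*

Let $J:=\lceil2\log n\rceil$ and $r:=\lceil\log(32nJ)\rceil\ge9$. For $0\le j\le J$ and $1\le i\le4$, draw independent sets $C_{j,i}\sim\mu_{2^j/n}$, and let $W_j:=\bigcup_iC_{j,i}$. With positive probability, all of the following hold.

- **(a)** $|W_0|<r$.
- **(b)** $W_J=U$.
- **(c)** For all $j<J$, $i$ and $e$: if $C_{j+1,i}\in\mathcal A_e$, then some $A\in\mathcal A_e$ has $|A\setminus W_j|<r$.

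Indeed, $\mathbb E|W_0|\le4$, so (a) fails with probability at most $4/9$. Condition (b) fails with probability at most $n\exp(-4n)<1/100$. For (c), let $\mathcal B_e$ be the family of sets $B$ with $|A\setminus B|\ge r$ for all $A\in\mathcal A_e$. The set $W_j$ is independent of $C_{j+1,i}$ and has twice its rate. By Lemma 1,
$$\Pr[C_{j+1,i}\in\mathcal A_e,\ W_j\in\mathcal B_e]\le2^{-r}.$$
So (c) fails with probability at most $8nJ2^{-r}\le1/4$.

These conditions involve neither the target nor the oracle, so we fix sets that satisfy them. To *probe level* $j$, test its four sets. Call the level *positive* if some test returns an example, which happens exactly when $W_j$ meets $P$. As in approximate counting (Stockmeyer, 1983), we bisect over the sampling rate.

> **Algorithm 1** (simulating CCQ$(U,y)$)
>
> 1. Probe level $J$. If it is negative, return $\bot$.
> 2. Probe level $0$. If it is positive, set $Z:=W_0$ and go to Step 5.
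> 3. By bisection, find $j$ such that level $j$ is negative and level $j+1$ is positive.
> 4. Let $e$ be an example returned at level $j+1$. Take $A\in\mathcal A_e$ as in (c), and set $Z:=A\setminus W_j$.
> 5. Bisect $Z$ with tests to find a point of $P$, and return it.

Step 1 is correct by (b). Step 3 needs no monotonicity, as it only maintains a negative lower end and a positive upper end. In Step 4, $A$ meets $P$ and $W_j$ does not. Thus on reaching Step 5, the set $Z$ meets $P$ and has fewer than $r$ points. The number of tests is at most $4(2+\lceil\log J\rceil)+\lceil\log r\rceil=5\log\log n+O(1)$. ∎

## 4 Reducing SEARCH to One Bit

**Theorem 3.** *Let $G$ be a class on a finite set $\mathcal X_0$, with VC dimension at most $d$, where $d\ge1$. Let $s_0,\ell_0\ge1$ and $u\ge0$ be integers. There are a finite set $\mathcal X_1$ and a class $H$ on $\mathcal X_0\sqcup\mathcal X_1$, whose restriction to $\mathcal X_0$ is $G$, with the following properties.*

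1. *The VC dimension of $H$ is at most $d+1$.*
2. *For every learner $\mathsf A$ for $H$ with budget $(s,\ell)$, where $s\le s_0$ and $\ell\le\ell_0$, there is a learner $\mathsf A'$ for $G$ with budget $(0,\ell)$ satisfying the following. Let $g\in G$, and let $\mathcal O$ be a set of classifiers on $\mathcal X_0$. Suppose that for every target extending $g$ and every oracle, the output of $\mathsf A$ restricted to $\mathcal X_0$ is in $\mathcal O$ with probability at least $1/2$. Then on target $g$, the output of $\mathsf A'$ is in $\mathcal O$ with probability at least $1/(4M)$, where*
$$M:=2^s\binom{s+u}{u}.$$
3. *If $u=s_0$, then $\log\log|\mathcal X_1|=O(s_0+\log(|G|\ell_0))$.*

With $u=0$, the loss is that of guessing $s+2$ bits. With $u=s=s_0$, each query costs at most three bits and the domain is only doubly exponential.

### 4.1 The Construction

Set
$$M_0:=2^{s_0}\binom{s_0+u}{u},\qquad J:=s_0+u,\qquad b:=\lceil(16M_0)^{1/(u+1)}\rceil,\qquad\Delta:=(J+1)b^J,$$
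$$m:=16M_0(s_0+\ell_0),\qquad N:=m|G|.$$
Choose a prime $p$ with $24N4^Nm^2<p\le48N4^Nm^2$. Fix a set $C\subseteq\mathbb F_p$ of $N$ *colors*. Assign a hypothesis $g_c\in G$ to each color $c$, so that every $g\in G$ receives $m$ colors.

A *letter* is an affine map $\lambda:\mathbb F_p\to\mathbb F_p$. Two distinct letters agree on at most one color. Each letter carries a set $T_\lambda\subseteq C$. Constant letters carry $T_\lambda=C$. The other sets come from the following lemma, proved in Appendix A.

**Lemma 2.** *The sets $T_\lambda$ can be chosen so that, for every $E\subseteq C\times\mathbb F_p$, the family*
$$\Lambda(E):=\big\{\lambda\text{ nonconstant}:\ T_\lambda=\{c\in C:(c,\lambda(c))\in E\}\big\}$$
*is nonempty and has the following property. For each $c\in C$, if $\lambda$ is uniform in $\Lambda(E)$, then $\lambda(c)$ is within total variation distance $1/m$ of uniform on $\mathbb F_p$.*

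Let $\mathcal X_1$ be the set of *words* $x=(x_1,\dots,x_a)$ of letters, of length $1\le a\le\Delta$. The class $H$ has a hypothesis $h_{c,t}$ for each color $c$ and each string $t$ over $\mathbb F_p$ of length $1\le|t|\le\Delta$. On $\mathcal X_0$ it equals $g_c$. On words,
$$h_{c,t}(x)=+1\iff|x|\le|t|,\text{ and for all }i\le|x|:\ x_i(c)=t_i\text{ and }c\in T_{x_i}.$$

A positive word tells the learner, for each possible color, how $t$ would begin. This is a lot of information about $(c,t)$. We will choose the words so that all they say about $c$ is that it lies in the sets $T_{x_i}$.

### 4.2 Proof of Theorem 3

**VC dimension.** Suppose a shattered set $Z$ contains two words. Let $x$ be a longest word in $Z$, and let $x'$ be another. A hypothesis positive on $x$ is positive on its prefixes, so $x'$ is not a prefix of $x$. Hence $x_i\ne x'_i$ for some $i\le|x'|$, and all hypotheses positive on both words have the same color $c$. Their strings all begin with $x_1(c),\dots,x_{|x|}(c)$. They therefore agree on $\mathcal X_0$ and on every word of length at most $|x|$. This forces $Z=\{x,x'\}$. Any other shattered set has at most one word and at most $d$ points of $\mathcal X_0$. This proves item 1.

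**Size.** We have $|\mathcal X_1|\le2p^{2\Delta}$ and $\log p=O(N)$. If $u=s_0$, then $M_0\le8^{s_0}$ and $b\le16$. So $\Delta\le(2s_0+1)16^{2s_0}$ and $N\le16\cdot8^{s_0}(s_0+\ell_0)|G|$. This proves item 3.

For item 2, we define a random target and an oracle. We then cover their interaction with $\mathsf A$ by at most $M$ scripted interactions, each of which can be imitated without SEARCH.

**The target.** Fix $g$. Independently and uniformly, draw one of its $m$ colors $c$, a string $t\in\mathbb F_p^\Delta$, and digits $\beta_1,\dots,\beta_J\in\{0,\dots,b-1\}$. For $0\le j\le J$, put
$$\sigma_j:=(J+1)\sum_{i\le j}\beta_ib^{J-i},\qquad a_j:=\sigma_j+j,\qquad I_j:=\big(\sigma_j,\ \sigma_j+(J+1)b^{J-j}\big].$$
Let $L:=\sigma_J+J+1$. The target is $h^*:=h_{c,t_{\le L}}$. We call $j$ a *stage*. Three facts follow from the definitions.

- $0=a_0<a_1<\dots<a_J<L\le\Delta$.
- $(a_j,L]\subseteq I_j$.
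- Both $a_j$ and $I_j$ depend only on $\beta_1,\dots,\beta_j$. Given the earlier digits, the $b$ values of $\beta_j$ yield disjoint intervals $I_j$.

For $V\subseteq H$, let $\tau(V)$ be the least $a\in\{0,\dots,\Delta\}$ such that $V$ contains no $h_{c,t'}$ with $t'$ beginning with $t_{\le a}$. If there is no such $a$, let $\tau(V):=\infty$. For a given $V$, this number depends on $c$ and $t$ but not on the digits.

**The oracle.** The oracle maintains a stage $j$ and a word $w$ of length $a_j$. Initially $j=0$ and $w$ is empty. It builds counterexamples as follows.

> **Algorithm 2** EXTEND$(V,j')$, for a stage $j'>j$
>
> 1. Let $a':=a_{j'}$. For $a_j<i<a'$, let $w_i$ be the constant letter with value $t_i$.
> 2. Let $E$ be the set of pairs $(c',v)\in C\times\mathbb F_p$ such that $V$ contains no $h_{c',t'}$ with $t'$ beginning with $w_1(c'),\dots,w_{a'-1}(c'),v$.
> 3. Draw $w_{a'}$ uniformly from $\{\lambda\in\Lambda(E):\lambda(c)=t_{a'}\}$. If this set is empty, *stall*.
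> 4. Set $j:=j'$ and reply $(w,+1)$.

**Claim 1.** *Suppose that the old word is empty or positive for $h^*$, that $a_{j'}\ge\tau(V)$, and that EXTEND does not stall. Then its reply is a valid counterexample to $V$.*

*Proof.* We have $w_i(c)=t_i$ for all $i\le a'$, and $a'<L$. Since $a'\ge\tau(V)$, the pair $(c,t_{a'})$ is in $E$, so $c\in T_{w_{a'}}$. Constant letters admit every color. Hence $h^*(w)=+1$.

Now suppose $h_{c',t'}(w)=+1$. Then $t'$ begins with $w_1(c'),\dots,w_{a'}(c')$. Also $c'\in T_{w_{a'}}$, which means $(c',w_{a'}(c'))\in E$. So $h_{c',t'}\notin V$. ∎

Moving from stage $j$ to stage $j'$ *skips* the stages strictly between them. The oracle may skip $u$ stages in total. Let $u'$ denote the unused part of this allowance.

On query $V$, the oracle replies $\bot$ if no counterexample exists. Otherwise it calls EXTEND$(V,j')$ for the least $j'\in\{j+1,\dots,j+1+u'\}$ with $a_{j'}\ge\tau(V)$. All these stages exist, because $j\le(s-1)+(u-u')$. If no such $j'$ exists, or if EXTEND stalls, the oracle *gives up* and uses an arbitrary valid reply to this and every later query.

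By Claim 1, this is a valid oracle for each value of $(c,t,\beta)$. Call its interaction with $\mathsf A$ the *real run*. The real run has output in $\mathcal O$ with probability at least $1/2$.

**Scripted runs.** A *script* is a vector $z\in\{0,1,2,\dots\}^s$ with $\sum_i\max(z_i-1,0)\le u$. It is determined by its zero pattern and the numbers $\max(z_i-1,0)$, so there are at most $M$ scripts.

The run $R_z$ uses the same $c,t,\beta$ and the same coins as the real run. It answers by the following rules, whether or not the answers are valid, and stops if EXTEND stalls.

- The $i$-th SEARCH query $V$ is answered by $\bot$ if $z_i=0$, and by EXTEND$(V,j+z_i)$ otherwise.
- A LABEL query $x\in\mathcal X_0$ is answered by $g(x)$.
- A LABEL query $x\in\mathcal X_1$ is answered by $+1$ exactly when $x$ is a prefix of the current word $w$.

Below, $a$ is the length of $w$ when a query is made. The *long word* of a LABEL query is the queried point, if that is a word longer than $a$. The long word of a SEARCH query $V$ is the first word longer than $a$, in some fixed order, on which all of $V$ is positive, if one exists. Call $R_z$ *bad* if one of the following occurs.

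- **(B1)** The long word $x$ of some query has $x_{a+1}(c)=t_{a+1}$.
- **(B2)** Some LABEL query is a word $x$ with $|x|\le a$ that is not a prefix of $w$, and $x_i(c)=w_i(c)$ at the first position $i$ where they differ.
- **(B3)** EXTEND stalls.
- **(B4)** The script is nonzero and skips exactly $u$ stages. Moreover, for each of these stages $j$, and for the final stage $j=\sum_iz_i$, the query $V$ at which the script skips or enters $j$ is made and has $\tau(V)\in I_j$.

**Claim 2.** *For every outcome of the randomness, there is a script $z$ such that $R_z$ is bad or equals the real run.*

*Proof.* Follow the real run until it ends, the oracle gives up, or a true label differs from the scripted rule. Record the stage increments so far in $z$, with $0$ for $\bot$. Set the remaining entries to $0$ unless stated otherwise. Then $R_z$ agrees with the real run up to this point. If the real run has ended, we are done. Four cases remain.

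*A label differs.* The target is positive on all prefixes of $w$. So the query is a word $x$ that is not a prefix of $w$ and has $h^*(x)=+1$. Thus $x_i(c)=t_i$ for all $i\le|x|$. This gives (B1) if $|x|>a$, and (B2) otherwise.

*EXTEND stalls.* Record the attempted increment in $z$. Then (B3) occurs.

*No stage is available and $\tau(V)\le L$.* Each $j'\in\{j+1,\dots,j+1+u'\}$ has $\tau(V)\in(a_{j'},L]\subseteq I_{j'}$. Record the increment $u'+1$ in $z$. Then (B4) occurs.

*No stage is available and $\tau(V)>L$.* Then $V$ contains some $h'=h_{c,t'}$ with $t'$ beginning with $t_{\le L}$. It agrees with $h^*$ on $\mathcal X_0$ and on all words of length at most $L$. A counterexample to $V$ exists, so it must be a word longer than $L$. On that word $h^*$ is negative, and so all of $V$ is positive. Since $L>a$, the query has a long word $x$. From $h'(x)=+1$ we get $x_{a+1}(c)=t'_{a+1}=t_{a+1}$, which is (B1). ∎

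**Bounding (B1) and (B4).** Fix $z$. While $w$ has length $a$, the run $R_z$ has read only $t_1,\dots,t_a$. Given $c$, the digits and the run so far, the later entries of $t$ are independent and uniform. Hence
$$\Pr[\text{(B1)}]\le\frac{s+\ell}{p}\le\frac1{16M_0}.\tag{1}$$

For (B4), condition on everything except the digits. The script specifies $u+1$ distinct stages. Let $j$ be one of them. Whether its query $V$ is made, and what $V$ is, depend only on $\beta_1,\dots,\beta_{j-1}$. Given those digits, at most one value of $\beta_j$ puts $\tau(V)$ in $I_j$. Exposing the digits in order gives
$$\Pr[\text{(B4)}]\le b^{-(u+1)}\le\frac1{16M_0}.\tag{2}$$

**Removing the target.** Define $R'_z$ like $R_z$, with two changes to EXTEND. Step 1 uses independent uniform constant letters, and Step 3 draws uniformly from all of $\Lambda(E)$. This run never stalls and never reads $c$ or $t$. It uses $g$ only through at most $\ell$ labels of points of $\mathcal X_0$.

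Couple $R_z$ and $R'_z$ with the same $c$, digits and learner's coins. Suppose they agree up to a call to EXTEND. The new constant letters have the same law in both runs, so we may take them equal, and then the sets $E$ are equal. In $R_z$, the last letter is drawn by choosing a uniform value $v$, and then a uniform $\lambda\in\Lambda(E)$ with $\lambda(c)=v$. The draw in $R'_z$ has the same description, except that $v$ has the law of $\lambda(c)$. By Lemma 2, the two draws can be made equal, with no stall, except with probability $1/m$. So, except with probability $s/m$, the runs agree throughout and (B3) does not occur.

The run $R'_z$ is independent of $c$, and distinct letters agree on at most one color. So (B2) has probability at most $\ell/m$ in $R'_z$. Writing $\pi_z$ for the probability that $R'_z$ has output in $\mathcal O$, we obtain
$$\Pr[R_z\text{ has (B2), (B3), or output in }\mathcal O]\le\pi_z+\frac{s+\ell}{m}\le\pi_z+\frac1{16M_0}.\tag{3}$$

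Claim 2 and (1)–(3) give
$$\frac12\le\sum_z\Big(\pi_z+\frac3{16M_0}\Big)\le\sum_z\pi_z+\frac3{16}.$$
The learner $\mathsf A'$ picks a uniformly random script $z$ and executes $R'_z$. Its definition involves neither $g$ nor $\mathcal O$, and its output is in $\mathcal O$ with probability at least $1/(4M)$. ∎

### 4.3 Proof of Theorem 1

Let $s\ge1$ and $q:=16^{s+1}$. Let $G$ be the singletons on $q$ points, let $D$ be uniform on those points, and let $\epsilon:=1/(2q)$. Apply Theorem 3 with $s_0=u=s$ and $\ell_0=2^s$. The resulting class has VC dimension at most $2$. The query CCQ$(\mathcal X_0,+1)$ identifies the target on the support of $D$.

A classifier of error at most $\epsilon$ must equal the target on that support. Suppose a learner with budget $(s,2^s)$ learns to error $\epsilon$. Since $M\le8^s$, some learner with $2^s$ labels and no SEARCH identifies every singleton with probability at least $1/(4\cdot8^s)$. But once its coins are fixed, such a learner has at most $2^s+1$ possible outputs. Its average success probability is therefore at most $(2^s+1)/q\le1/(8\cdot8^s)$, a contradiction.

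By item 3, the domain satisfies $\log\log|\mathcal X|\le c_1s$ for an absolute constant $c_1\ge9$. Given $n$, take $s:=\lfloor(\log\log n)/c_1\rfloor$. Then $1/\epsilon=2^{4s+5}\le\log n$. To reach exactly $n$ points, pad $\mathcal X_0$ with points of mass zero that every hypothesis labels $-1$. This does not change $\mathcal X_1$. ∎

The separation does not depend on counterexamples having mass zero. Move mass $1/(4q)$ from $D$ to the uniform distribution on the whole domain. One CCQ still achieves error at most $\epsilon$, and achieving that error still requires identifying the singleton.

The proof also allows any smaller $s$, and its CCQ involves $2^{O(s)}$ points. Together with Theorem 2 and plain bisection, this shows that the worst-case cost of a CCQ on at most $\kappa\ge2$ points is $\Theta(\min\{\log\kappa,\log\log n\})$ SEARCH queries.

## 5 Consequences for Label Complexity

Recall the disagreement coefficient $\theta_V(r)$ of a set $V$ of hypotheses. For $h\in V$ and $r'\ge r$, take the mass of the points on which the members of $V$ within distance $r'$ of $h$ disagree, and divide by $r'$. Then $\theta_V(r)$ is the supremum of these ratios.

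**Theorem 4.** *Let $d\ge1$, let $q\ge2d$ be prime, and let $0<\epsilon\le1/(2q)$. There are a finite class $H$ of VC dimension at most $d+1$ and a distribution with the following properties.*

1. *$\theta_V(r)\le q$ for all $V\subseteq H$ and $r>0$.*
2. *With $d$ CCQs and no labels, one can output a classifier of error $0$.*
3. *Every learner with budget $(s,\ell)$ that learns to error $\epsilon$ satisfies*
$$\ell+d\ \ge\ \frac{dq}{11}\,2^{-s/d}.$$

*Proof.* Let $D$ be uniform on $\mathcal X_0:=\mathbb F_q^2$. Let $G$ consist of the indicators of the graphs of polynomials of degree less than $d$. Any $d$ positive points determine a member of $G$, so its VC dimension is at most $d$. Apply Theorem 3 with $u=0$, $s_0=\lceil d\log q\rceil$ and $\ell_0=dq$.

Distinct members of $G$ are at distance at least $2(q-d+1)/q^2>1/q$. So balls of radius at most $1/q$ have disagreement regions of mass zero, which gives item 1. For item 2, ask for a positive point in each of $d$ columns $\{i\}\times\mathbb F_q$, and interpolate.

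Item 3 is immediate if $s>s_0$ or $\ell>\ell_0$. Otherwise, Theorem 3 gives a learner for $G$ with $\ell$ labels that achieves error $\epsilon$ on every target with probability at least $2^{-s-2}$. Fix its coins, and assume it repeats no query. The positions of its first $d$ positive answers determine the target. If it receives fewer, their positions determine the transcript. It therefore has at most $\sum_{i\le d}\binom{\ell}{i}\le\binom{\ell+d}{d}$ possible outputs. Each output is within $\epsilon$ of at most one member of $G$. Averaging over targets and coins,
$$2^{-s-2}\le q^{-d}\binom{\ell+d}{d}\le\Big(\frac{e(\ell+d)}{dq}\Big)^d.$$
Take $d$-th roots and use $4e<11$. ∎

**Comparison with earlier bounds.** For a single class, Theorem 2 of Beygelzimer et al. (2016) uses $O(\log(d/\epsilon))$ SEARCH queries and $\tilde O(\theta d\log^2(1/\epsilon))$ labels, where $\theta$ is the disagreement coefficient of a subset of the class. Consider any learner with a SEARCH budget of this order.

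If $d\ge\log(1/\epsilon)$, Theorem 4 gives $\ell+d=\Omega(qd)$ on a class with $\theta\le q$. In this range, the product $\theta d$ in their bound cannot be improved. For general $d$ and $\epsilon\le1/(8d)$, take a prime $q$ between $1/(4\epsilon)$ and $1/(2\epsilon)$. Then $\ell+d=\Omega\big(d\,(1/\epsilon)^{1-O(1/d)}\big)$. For large $d$ this is close to the passive rate, on a problem that $d$ CCQs solve outright.

The rate at which SEARCH saves labels in Theorem 4 is attained for every class.

**Theorem 5.** *Let $H$ have VC dimension $d\ge1$, let $\epsilon,\delta\in(0,1/2)$, and let $0\le s\le d\log(1/\epsilon)$ be an integer. There is a learner that, for every distribution and target, achieves error at most $\epsilon$ with probability at least $1-\delta$. It makes at most $s$ SEARCH queries and at most*
$$\frac d\epsilon\,2^{-s/d}\cdot\operatorname{polylog}\frac{d}{\epsilon\delta}$$
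*LABEL queries.*

The proof is in Appendix B. Thus for VC dimension $d\ge2$ and $\epsilon\le1/(8d)$, the worst-case label complexity lies between $\Omega((d/\epsilon)2^{-s/(d-1)})-d$ and $\tilde O((d/\epsilon)2^{-s/d})$. The algorithm uses only whether each SEARCH reply is $\bot$.

## 6 Discussion

CCQ can be unboundedly more powerful than SEARCH, already at VC dimension two. Its advantage is that the learner controls where the example comes from. The advantage is limited by the length of an example: if examples have $B$ bits, a CCQ costs $O(\log B)$ SEARCH queries, and sometimes that many are needed.

Our oracle is adversarial and remembers its earlier replies. How large is the gap when counterexamples are drawn at random, or chosen by a fixed order as in Braverman et al. (2026)? Our simulation counts queries and ignores computation. For which classes can Step 4 of Algorithm 1 be carried out efficiently?

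## A Probabilistic Facts Used in Proofs

### A.1 Proof of Lemma 1

We use the induction on coordinates of Maurey (1991) and Talagrand (1995). The lemma is a relative of Talagrand's two-point inequality. We show that if $f,g:2^U\to[0,\infty)$ satisfy $f(A)g(B)\le2^{|A\setminus B|}$ for all $A,B$, then
$$\mathbb E_{\mu_\rho}f\cdot\mathbb E_{\mu_{2\rho}}g\le1.$$
The lemma is the case $f=2^r\mathbf 1_{\mathcal A}$ and $g=\mathbf 1_{\mathcal B}$.

The statement is trivial for $U=\emptyset$. Otherwise fix $x\in U$. Let $f_1,f_0$ be the conditional means of $f$ given $x\in A$ and $x\notin A$, and define $g_1,g_0$ likewise. By induction, $f_1g_0\le2$, and the other three products $f_ig_j$ are at most $1$.

Put $\gamma:=f_1g_0$. If $\gamma\le1$, we are done. Otherwise $f_0g_1=(f_0g_0)(f_1g_1)/\gamma\le1/\gamma$. Let $\alpha:=1-e^{-\rho}$ and $\alpha':=1-e^{-2\rho}$. Since $e^{2\rho}-1\ge2(e^\rho-1)$, we have $(1-\alpha)\alpha'\ge2\alpha(1-\alpha')$. Using $\gamma\le2$,
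$$\mathbb Ef\cdot\mathbb Eg-1\ \le\ \alpha(1-\alpha')(\gamma-1)-(1-\alpha)\alpha'\,\frac{\gamma-1}{\gamma}\ \le\ 0.\qquad∎$$

### A.2 Proof of Lemma 2

For the $p(p-1)$ nonconstant letters, draw independent uniform sets $T_\lambda\subseteq C$. Put $\mu:=p(p-1)2^{-N}$. Fix $E$, $c$ and $A\subseteq\mathbb F_p$, and let $Y_A$ count the letters $\lambda\in\Lambda(E)$ with $\lambda(c)\in A$. This is a sum of $|A|(p-1)$ independent Bernoulli variables of mean $2^{-N}$. By Hoeffding's inequality and the choice of $p$,
$$\Pr\Big[\big|Y_A-\mu|A|/p\big|>\frac{\mu}{4m}\Big]\le2\exp\Big(-\frac{p(p-1)}{8m^24^N}\Big)\le2e^{-3Np}.$$
There are $2^{Np}N2^p$ triples $(E,c,A)$, and twice this number is at most $2^{3Np}$. So some choice of the sets avoids all these deviations. For that choice, $|\Lambda(E)|=Y_{\mathbb F_p}\ge3\mu/4>0$, and
$$\Big|\frac{Y_A}{Y_{\mathbb F_p}}-\frac{|A|}{p}\Big|\le\frac{\mu/(2m)}{3\mu/4}\le\frac1m.\qquad∎$$

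## B An Algorithm for Any SEARCH Budget

### B.1 Description of the Algorithm

The algorithm combines the greedy ordering of Moshkov (1983) and Hegedűs (1995) with prefix tests like those of Kontonis et al. (2024).

We use the following standard bound (Blumer et al., 1989), under the usual measurability conditions. For a sample of size $n_0=O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$, with probability at least $1-\delta/2$, every $h\in H$ with sample error at most $\epsilon/2$ has error at most $\epsilon$. Draw an unlabeled pool of this size, with $n_0\ge d$.

Choose a power of two $R=O(\epsilon^{-1}\log(d/(\epsilon\delta)))$ such that
$$R\ge\max\{16,\ 1/\epsilon,\ en_0/d\}\qquad\text{and}\qquad(d\log R+1)e^{-\epsilon R/4}\le\delta/2.$$
Let $a:=1+\lceil\log\log R\rceil$ and $\kappa:=\lfloor s/d\rfloor-a-1$. If $\kappa<0$, label the whole pool and output a consistent hypothesis. This uses $n_0\le dR\cdot2^{a+1}2^{-s/d}$ labels, which is within the claimed bound.

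Otherwise let $B:=R/2^\kappa$. Since $s/d\le\log R$, we have $\log B\ge a$. Let $F$ be the set of labelings of the pool by $H$. By Sauer's lemma, $|F|\le R^d$.

> **Algorithm 3** (one phase, repeated until it halts)
>
> 1. Set $F_0:=F$. For $i=1,\dots,R$, let $x_i$ be a pool point that splits $F_{i-1}$ most evenly. Let $y_i$ be its majority label, and let $F_i$ be the members of $F_{i-1}$ with that label.
> 2. Let $f$ be the majority vote of $F_R$. Draw $x_{R+1},\dots,x_{2R}$ independently and uniformly from the pool, and set $y_i:=f(x_i)$ for these points.
> 3. Call $i$ a *mismatch* if $h^*(x_i)\ne y_i$. Label $x_1,\dots,x_B$. If there is a mismatch among them, go to Step 6.
> 4. Use one SEARCH query to test for a mismatch among all $2R$ points. If there is none, halt and output a member of $H$ closest to $f$ on the pool.
> 5. By bisection with SEARCH queries on prefixes, find $j\in\{0,\dots,\kappa\}$ such that the first mismatch lies in $(2^jB,2^{j+1}B]$. With $j$ more such queries, confine it to $B$ consecutive positions. Label those points.
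> 6. Let $i$ be the first mismatch. Keep in $F$ only the labelings that agree with $y_1,\dots,y_{i-1},-y_i$ on $x_1,\dots,x_i$.

### B.2 Proof of Theorem 5

The target's labeling always stays in $F$. Let $m_i:=|F_{i-1}\setminus F_i|$. The size of the minority at a point cannot grow on passing to a subset, so $|F|/2\ge m_1\ge\dots\ge m_R$. These numbers sum to at most $|F|$, so $m_i\le|F|/i$.

A first mismatch at $i\le R$ leaves $m_i$ labelings. One at $i>R$ leaves a subset of a minority in $F_R$, and so at most $m_R$ labelings. Each phase that does not halt therefore divides $|F|$ by at least $\max\{2,\min(i,R)\}$.

**Labels.** There are at most $d\log R+1$ phases, and each uses at most $2B$ labels. Since $B\le16R(\log R)2^{-s/d}$, the LABEL bound follows.

**Searches.** A phase that reaches Step 5 makes at most $1+\lceil\log(\kappa+1)\rceil+j\le a+j$ SEARCH queries. It lowers $\log|F|$ by at least $j+\log B$. Because $a\le\log B$,
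$$\frac{a+j}{\log B+j}\le\frac{a+\kappa}{\log B+\kappa}=\frac{\lfloor s/d\rfloor-1}{\log R}.$$
The total decrease of $\log|F|$ is at most $d\log R$, so these phases make at most $s-d$ queries. The halting phase makes one more, and the other phases make none.

**Error.** If $f$ errs on more than an $\epsilon/4$ fraction of the pool, its phase halts with probability at most $e^{-\epsilon R/4}$. By a union bound over phases, the final $f$ has pool error at most $\epsilon/4$ with probability at least $1-\delta/2$. The output is then within $\epsilon/4$ of $f$ on the pool, so its pool error is at most $\epsilon/2$. The choice of $n_0$ completes the proof. ∎
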